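\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{hyperref}

\newcommand{\prob}{\stackrel{P}{\longrightarrow}}
\newcommand{\one}{{\bf 1}}
\newcommand{\bbr}{{\mathbb R}}
\newcommand{\bbz}{{\mathbb Z}}
\newcommand{\bbt}{{\mathbb T}}
\newcommand{\vep}{\varepsilon}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cP}{{\mathcal P}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\def\E{{\rm E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title[Phase transitions in the lower tail of the largest eigenvalue]
{Infinitely many phase transitions in the lower tail of the largest eigenvalue for a class of positive mean Gaussian matrices}
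\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 60B20, 60F10. Secondary 60G15.}
\keywords{Gaussian process, random matrices, largest eigenvalue, large deviations, third order phase transition}

\begin{abstract}
The symmetric $N\times N$ matrix formed from a short range stationary Gaussian field with mean $\theta>0$ has its largest eigenvalue near $2N\theta$. We ask how likely this eigenvalue is to be much smaller when the covariances sum to zero, which is the case where the known normal limit degenerates. The covariance kernel is assumed to have four finite moments. Its symmetrized spectral density is assumed to vanish only at the origin, and to be asymptotic there to a positive multiple of $|\xi|^2$.

For $0\le t<1$, the probability that the largest eigenvalue is at most $2N\theta t$ then decays at speed $N^4$, and the rate function depends on the field only through a constant factor. This function has infinitely many third order phase transitions, at points $t_n=\exp(-\pi\sqrt n+O(\log n))$. For $t_n<t<t_{n-1}$, the conditioned matrix has $n$ eigenvalues at the imposed level and exactly one more eigenvalue of order $N$.
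\end{abstract}
\maketitle

\section{Introduction}
A common positive mean in the entries of a symmetric random matrix produces one eigenvalue far to the right of the others. F\"uredi and Koml\'os \cite{FK} showed that for independent entries this outlier has normal fluctuations of order one. Versions for correlated Gaussian entries are in \cite{CHP} and \cite{BMP}. Large deviations of extreme eigenvalues are known for deformations of the Gaussian ensembles \cite{Maida,BG}, for variance profiles \cite{DGH} and for Kronecker matrices \cite{GHR}. These results concern displacements comparable to the width of the bulk, and their speed is $N$. Pushing the largest eigenvalue of a Gaussian ensemble into the bulk has speed $N^2$ \cite{BAG,DM}. The corresponding rate function has one third order phase transition, located at the spectral edge; see the review \cite{MS}.

Our starting point is the theorem of Chakrabarty, Hazra and Podder \cite{CHP}. Let $A_N(i,j)=Z_{ij}+Z_{ji}$, where $Z$ is a stationary Gaussian field with mean $\theta>0$ and absolutely summable covariance kernel $R$. If the sum of $R$ is not zero, then the largest eigenvalue satisfies
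\begin{equation}\label{eq.CHP}
\lambda_1-2N\theta\Rightarrow N(\alpha,\sigma^2)\,,\qquad \sigma^2=4\sum_{i,j}R(i,j)\,,
\end{equation}
for an explicit $\alpha$. Accordingly, lowering $\lambda_1$ by $x$ has probability roughly $\exp(-x^2/2\sigma^2)$; see Remark \ref{r.nonzero}. If the covariances sum to zero, this formula assigns an infinite cost to every $x>0$. What is the true cost, and what does the matrix do when it is forced to pay it?

We answer both questions when $R$ has four finite moments and the symmetrized spectral density has an isotropic quadratic zero at the origin and no other zero. The cost is of order $Nx^3$ for $1\ll x\ll N$, and of order $N^4$ when $x\le 2N\theta$ is proportional to $N$. Moreover, pushing the outlier down pulls other eigenvalues \emph{up}. Think of the condition $\lambda_1\le 2N\theta t$ as a wall. As soon as $t<1$, a second outlier leaves the bulk. It rises as the wall is lowered, meets the wall at $t_1\approx0.1426$, and stays there. A third outlier then leaves the bulk, and so on indefinitely. Each meeting is a third order phase transition of the rate function. The transitions accumulate at $t=0$, where the rate is given by the torsional rigidity of the unit square. We know of no earlier result on the lower tail in this regime, nor of an earlier cascade of this kind for a largest eigenvalue.

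Standard Gaussian estimates and a discretization argument lead to an obstacle problem for the Laplacian on a square, in which the unknown has to be positive semidefinite as a kernel. Most of the work goes into solving that problem. In finite dimensions it is a semidefinite complementarity problem for a Lyapunov operator, a class studied by Gowda and Song \cite{GS}. Our solution is built from finitely many resolvents. This idea comes from $H_2$-optimal model reduction \cite{ML} and its connection with low rank solutions of Lyapunov equations \cite{BB}, where the rank is prescribed. Here the problem selects the rank, and a Perron--Frobenius type argument shows that the rank grows one step at a time.

\medskip\noindent
\paragraph{\bf Outline:} Section \ref{sec:setup} contains the assumption and the three theorems, on the tail, the rate function and the conditioned spectrum. They are proved in Section \ref{sec:proof}.

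\section{The set-up}\label{sec:setup}
The model is that of \cite{CHP}, whose centered version appears in \cite{CHS}. Fix a stationary Gaussian field $(Z_{ij}:i,j\in\bbz)$ with mean $\theta>0$, and write $R(i,j)=\Cov(Z_{00},Z_{ij})$. Denote by $\lambda_1\ge\dots\ge\lambda_N$ the eigenvalues of
\[
A_N=(Z_{ij}+Z_{ji})_{1\le i,j\le N}\,.
\]
For $\xi=(x,y)\in\bbt^2$, where $\bbt=[-\pi,\pi]$, the symmetrized spectral density is
\[
S(x,y)=2\sum_{i,j}R(i,j)\big(\cos(ix+jy)+\cos(jx+iy)\big)\ge0\,.
\]
Note that $S(0,0)$ is the variance $\sigma^2$ in \eqref{eq.CHP}.

\medskip
\noindent\textbf{Assumption.} The kernel satisfies $\sum_{i,j}(i^2+j^2)^2|R(i,j)|<\infty$ and
\begin{equation}\label{setup.eq1}
\sum_{i,j}R(i,j)=0\,,\qquad\sum_{i,j}ij\,R(i,j)=0\,.
\end{equation}
Further, $S>0$ on $\bbt^2\setminus\{0\}$, and
\[
a:=-\sum_{i,j}(i^2+j^2)R(i,j)>0\,.
\]

By Taylor's formula, the assumption gives, for some $c>0$,
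\begin{equation}\label{setup.eq2}
S(\xi)=a|\xi|^2+O(|\xi|^4)\,,\qquad S(\xi)\ge c|\xi|^2\,,\qquad\xi\in\bbt^2\,.
\end{equation}
The second condition in \eqref{setup.eq1} is automatic if $R(-i,j)=R(i,j)$, and it is relaxed in Remark \ref{r.aniso}. An example, with $a=4$, is
\[
Z_{ij}=\theta+\chi_{ij}-\chi_{i-1,j}+\tilde\chi_{ij}-\tilde\chi_{i,j-1}\,,
\]
where all the $\chi_{ij}$ and $\tilde\chi_{ij}$ are independent standard normals.

Let $\cP$ be the set of symmetric $\rho\in H^1_0((0,1)^2)$ that are kernels of positive semidefinite operators on $L^2(0,1)$. The Cauchy--Schwarz inequality in the sine basis gives $\Tr\rho\le\|\nabla\rho\|_2$ on $\cP$. Define
\begin{equation}\label{def.J}
J(t)=\sup_{\rho\in\cP}\Psi_t(\rho)\,,\qquad
\Psi_t(\rho)=2\iint\rho-2t\Tr\rho-\iint|\nabla\rho|^2\,.
\end{equation}
This function is finite, convex and non-increasing on $\bbr$, and so it is continuous. It involves neither $\theta$ nor $R$.

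\begin{theorem}\label{t1}
Let the Assumption hold, and let $x_N\to\infty$ with $x_N\le2N\theta$. Then
\[
-\log P(\lambda_1\le2N\theta-x_N)\sim\frac{2\theta^2}{a}\,N^4J\Big(1-\frac{x_N}{2N\theta}\Big)\,.
\]
If $x_N=o(N)$, the right hand side is asymptotic to $Nx_N^3/(54a\theta)$.
\end{theorem}

To describe $J$, put
\[
m(z)=\frac1z\Big(1-\frac2{\sqrt z}\tanh\frac{\sqrt z}2\Big)\,,
\]
and for $t>0$ and $\beta,\kappa\in(0,\infty)^n$ put
\begin{equation}\label{def.Y}
Y_n(\beta,\kappa,t)=2\sum_{j=1}^n\beta_jm(\kappa_j)-\sum_{i,j=1}^n\frac{\beta_i\beta_j}{\kappa_i+\kappa_j}-\sum_{j=1}^n\frac{t\beta_j+t^2/2}{\kappa_j}\,.
\end{equation}
Call $(\beta,\kappa)$ an \emph{admissible point of order $n$ at $t$} if it is a critical point of $Y_n(\cdot,\cdot,t)$, the $\kappa_j$ are distinct, and
\[
\omega:=1-\sum_{j=1}^n\beta_j\le t\,.
\]
For $n=0$ we have $Y_0=0$ and $\omega=1$, so the empty point is admissible when $t\ge1$.

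\begin{theorem}\label{t2}
There are numbers $1=t_0>t_1>t_2>\dots>0$ with the following properties, where $t_{-1}=\infty$.
\begin{enumerate}[(i)]
\item For $t\in[t_n,t_{n-1})$, the supremum in \eqref{def.J} is attained at a unique kernel, and its rank is $n$. There is an admissible point of order $n$ at $t$. Every such point gives $J(t)=Y_n(\beta,\kappa,t)$ and the same value $\omega=\omega(t)$.
\item The functions $J$ and $\omega$ are real analytic on each $(t_n,t_{n-1})$. For $n\ge1$, $\omega$ is strictly decreasing there, with $\omega(t_n+)=t_n$ and $\omega(t_{n-1}-)=0$.
\item The function $J$ is twice continuously differentiable on $(0,\infty)$, and for every $n\ge0$,
\[
J'''(t_n+)-J'''(t_n-)=\frac49\,t_n\big(1-\omega'(t_n+)\big)^3>0\,.
\]
In particular, $J=0$ on $[1,\infty)$ and $J(t)\sim\frac2{27}(1-t)^3$ as $t\uparrow1$.
\item As $n\to\infty$, $\log t_n=-\pi\sqrt n+O(\log n)$.
\end{enumerate}
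\end{theorem}

Both $n$ and $\omega(t)$ can be read off from the spectrum of the conditioned matrix.

\begin{theorem}\label{t3}
Let the Assumption hold, and fix $n\ge1$ and $t\in(t_n,t_{n-1})$. Under the conditional law given $\lambda_1\le2N\theta t$, as $N\to\infty$,
\[
\frac{\lambda_k}{2N\theta}\prob t\quad(1\le k\le n)\,,\qquad
\frac{\lambda_{n+1}}{2N\theta}\prob\omega(t)\in(0,t)\,,
\]
and $\max_{k\ge n+2}|\lambda_k|=O_p(\sqrt{N\log N})$.
\end{theorem}

\begin{remark}
Let $L=-d^2/dx^2$ on $(0,1)$ with Dirichlet boundary conditions. The solution in $H^1_0$ of $-\Delta\rho=1$ on the square is $\int_0^\infty(e^{-sL}1)\otimes(e^{-sL}1)\,ds$. It maximizes $\Psi_0$ over $H_0^1$ and belongs to $\cP$. Hence
\[
J(0)=\frac{64}{\pi^6}\sum_{i,j\ge1\text{ odd}}\frac1{i^2j^2(i^2+j^2)}\approx0.0351
\]
is the torsional rigidity of the unit square. Under the Assumption, $A_N$ is therefore negative semidefinite with probability $\exp(-(2\theta^2J(0)/a+o(1))N^4)$.
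\end{remark}

\begin{remark}
For $n=1$, the critical point equations read $\beta+t=2\kappa m(\kappa)$ and $\beta=-m(\kappa)^2/m'(\kappa)$. This phase ends when $\beta+t=1$. Thus $t_1=(4-s^2)/(6-s^2)\approx0.1426$, where $s>0$ solves $\tanh s=s/2$.
\end{remark}

\begin{remark}
When $\sum R=0$, the proof in \cite{CHP} gives $\lambda_1-2N\theta\prob\alpha$, where $\alpha=(2\theta)^{-1}\sum_i(R(i,0)+R(0,i))$. Remark 2.1 of that paper states the limit as $0$, but $\alpha$ need not vanish: it equals $2/\theta$ in the example above. This constant does not affect our results, because $x_N\to\infty$.
\end{remark}

\section{The proofs}\label{sec:proof}
We begin with eight lemmas. The first three connect the matrix with the continuum, and the other five solve \eqref{def.J}.

A star denotes the transpose or adjoint, $\preceq$ is the semidefinite order, and $\langle\rho,\eta\rangle=\Tr(\rho^*\eta)$. The operator norm is $\|\cdot\|$ and the Hilbert--Schmidt norm is $\|\cdot\|_{HS}$. Positive constants $c,C$ do not depend on $N$ and may change from line to line. Integrals over $\bbt$ and $\bbt^2$ are taken with respect to the uniform probability measure, and a hat denotes the Fourier transform. Put
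\[
\Theta=2N\theta\,,\qquad u=N^{-1/2}\one\,,\qquad W=A_N-\Theta uu^*\,.
\]
For a symmetric $N\times N$ matrix $\rho$, extended by zero to $\bbz^2$,
\[
\cE(\rho):=\Var\langle\rho,W\rangle=\int_{\bbt^2}S|\hat\rho|^2\,.
\]
This is positive for $\rho\ne0$. So the covariance operator $\cS$ of $W$, defined on symmetric matrices by $\cE(\rho)=\langle\rho,\cS\rho\rangle$, is invertible. Write
\[
|H|_\cS=\langle H,\cS^{-1}H\rangle^{1/2}=\max_{\rho\ne0}\frac{\langle H,\rho\rangle}{\cE(\rho)^{1/2}}\,.
\]

Three standard facts will be used. The first is the Cameron--Martin formula
\begin{equation}\label{eq.CM}
P(W+H\in\mathcal B)=e^{-|H|_\cS^2/2}\,\E\big(e^{\langle\cS^{-1}H,W\rangle};\,W\in\mathcal B\big)\,.
\end{equation}
If $\mathcal B=-\mathcal B$, the right hand side is at least $e^{-|H|_\cS^2/2}P(W\in\mathcal B)$. Second, $\Var(v^*Wv)\le\max S$ for unit vectors $v$, so the net argument of \cite[Lemma 3.1]{CHP}, with a $1/4$-net, gives
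\begin{equation}\label{eq.norm}
P(\|W\|>y)\le2\cdot9^N\exp\big(-y^2/(8\max S)\big)\,.
\end{equation}
Third, the bound $|\Tr\rho|\le\sum_{i,j=1}^N|\rho_{ij}-\rho_{i,j-1}|$, the Cauchy--Schwarz inequality and \eqref{setup.eq2} give $|\Tr\rho|\le CN\cE(\rho)^{1/2}$. In other words,
\begin{equation}\label{eq.trace}
|I|_\cS\le CN\,.
\end{equation}

The discrete counterpart of $J$ is
\begin{equation}\label{def.D}
\begin{split}
D_N(t)&=\max_{\rho\succeq0}\big\{2u^*\rho u-2t\Tr\rho-\cE(\rho)\big\}\\
&=\max_{\rho\succeq0,\ \Tr\rho=1}\frac{(u^*\rho u-t)_+^2}{\cE(\rho)}\,.
\end{split}
\end{equation}
The first lemma needs only that $R$ is absolutely summable and that $S$ is not identically zero.

\begin{lemma}\label{l1}
For each $\vep\in(0,1)$ there is $C_\vep$ such that, for all large $N$ and all $t<1$,
\[
\tfrac12\Theta^2D_N(t)\le-\log P(\lambda_1\le\Theta t)\le\tfrac12\Theta^2D_N(s)+\log2\,,
\]
where $s$ is defined by $(1-\vep)(1-s)=1-t+C_\vep/\Theta$.
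\end{lemma}

\begin{proof}
If $\lambda_1\le\Theta t$ and $\rho\succeq0$, then $-\langle\rho,W\rangle\ge\Theta(u^*\rho u-t\Tr\rho)$. Markov's inequality for $e^{-\Theta\langle\rho,W\rangle}$ gives the first bound.

For the second, let $M$ be symmetric and $r>2\|M\|$. Splitting a unit vector into its parts along and orthogonal to $u$ gives
\begin{align*}
\lambda_1(ruu^*+M)&\le r+u^*Mu+\max_{y}\big\{2y\|M\|-y^2(r-2\|M\|)\big\}\\
&=r+u^*Mu+\frac{\|M\|^2}{r-2\|M\|}\,.
\end{align*}
We have $u^*Wu=O_p(1)$, and $\|W\|=O_p(\sqrt N)$ by \eqref{eq.norm}. So there is $C_\vep$ for which the symmetric set
\[
\mathcal B=\{M:\lambda_1(\vep\Theta uu^*\pm M)\le\vep\Theta+C_\vep\text{ for both signs}\}
\]
satisfies $P(W\in\mathcal B)\ge1/2$ for large $N$.

Let $\rho$ attain the first maximum in \eqref{def.D} at $s$, and put $H=\cS\rho$. The first order conditions give $uu^*-H\preceq sI$ and $|H|_\cS^2=\cE(\rho)=D_N(s)$. Write
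\[
A_N=(1-\vep)\Theta(uu^*-H)+\vep\Theta uu^*+\big(W+(1-\vep)\Theta H\big)\,.
\]
If the last bracket lies in $\mathcal B$, then $\lambda_1\le(1-\vep)\Theta s+\vep\Theta+C_\vep=\Theta t$. By \eqref{eq.CM}, this happens with probability at least $\frac12e^{-\Theta^2D_N(s)/2}$.
\end{proof}

\begin{lemma}\label{l2}
There is an integer $h$ such that, with $\ell_\pm=1\pm2h/N$,
\[
\ell_-^4J(t/\ell_-)\le aN^{-2}D_N(t)\le\ell_+^4J(t/\ell_+)\,,\qquad t\ge0\,,\ N>2h\,.
\]
\end{lemma}

\begin{proof}
For an integer $h\ge1$, let $\phi(x)=h^{-1}(1-|x|/h)_+$. Define $T:\ell^2(\bbz)\to L^2(\bbr)$ by $Tv=\sum_iv_i\phi(\cdot-i)$. Since $\int\phi=1$ and $\sum_i\phi(\cdot-i)=1$, both $T$ and $T^*$ are contractions that preserve total mass. Hence the maps $\rho\mapsto T\rho T^*$ and $r\mapsto T^*rT$, between matrices and kernels, preserve positive semidefiniteness and total mass. They do not increase the trace of a positive semidefinite argument.

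To compare energies, let $\psi(x,y)=\hat\phi(x)^2\hat\phi(y)^2$, where $\hat\phi(x)=\big(\frac{\sin(hx/2)}{hx/2}\big)^2$, and set
\[
\Gamma^\pm_h(\xi)=\sum_{k\in\bbz^2}\big(a|\xi+2\pi k|^2\big)^{\pm1}\psi(\xi+2\pi k)\,.
\]
For $h=1$, the terms with $k\ne0$ add up to $O(|\xi|^4)$ on $\bbt^2$. So \eqref{setup.eq2} gives $S^{\mp1}\Gamma_1^\pm\le1+C|\xi|^2$. In general,
\[
\Gamma_h^\pm(x,y)=\Gamma_1^\pm(x,y)\,d_h(x)^4d_h(y)^4\,,\qquad d_h(x)=\frac{\sin(hx/2)}{h\sin(x/2)}\,.
\]
The normalized Fej\'er kernel satisfies $d_h(x)^2\le(1+ch^2x^2)^{-1}$ on $\bbt$ for $h\ge2$, with an absolute constant $c$. We can therefore fix $h$ so that
\begin{equation}\label{l2.eq1}
\Gamma_h^+\le S\,,\qquad S\,\Gamma_h^-\le1\qquad\text{on }\bbt^2\setminus\{0\}\,.
\end{equation}

For an $N\times N$ matrix $\rho$, the kernel $T\rho T^*$ lies in $H^1_0$ of a square of side $N\ell_+$. Plancherel's formula gives
\[
a\iint|\nabla(T\rho T^*)|^2=\int_{\bbt^2}\Gamma_h^+|\hat\rho|^2\le\cE(\rho)\,.
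\]
Conversely, let $r\in H^1_0((h,N-h)^2)$ be symmetric. Then $T^*rT$ is supported in $\{1,\dots,N\}^2$. By Poisson summation, its Fourier transform is $\sum_k(\hat r\psi^{1/2})(\xi+2\pi k)$. The Cauchy--Schwarz inequality and \eqref{l2.eq1} give $\cE(T^*rT)\le a\iint|\nabla r|^2$.

Finally, on a square of side $N\ell$, the substitution $r(x,y)=a^{-1}N\ell^2\rho(\frac x{N\ell},\frac y{N\ell})$ gives
\[
\frac2N\iint r-2t\Tr r-a\iint|\nabla r|^2=a^{-1}N^2\ell^4\,\Psi_{t/\ell}(\rho)\,.
\]
Taking suprema proves both inequalities.
\end{proof}

Let $L_N$ be the positive definite $N\times N$ Toeplitz matrix defined by
\[
v^*L_Nv=a^{-1}N^2\int_\bbt S(x,0)|\hat v|^2\,.
\]
For $z>0$, put $v_z=(L_N+z)^{-1}u$ and $m_N(z)=u^*v_z$. The next lemma is needed only for Theorem \ref{t3}.

\begin{lemma}\label{l3}
Uniformly for $z$ in compact subsets of $(0,\infty)$, we have $m_N(z)=m(z)+O(N^{-1})$ and
\[
\int_\bbt x^2|\hat v_z|^2=O(N^{-2})\,,\qquad\int_\bbt x^4|\hat v_z|^2=O(N^{-3})\,.
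\]
\end{lemma}

\begin{proof}
We have $m_N(z)=\max_v\{2u^*v-z\|v\|^2-v^*L_Nv\}$, with the maximum attained at $v_z$. Solving $-g''+zg=1$ shows that the maximum of $2\int g-z\int g^2-\int(g')^2$ over $H^1_0(0,\ell)$ is $\ell^3m(\ell^2z)$. The case $y=0$ of \eqref{l2.eq1} gives, as in the previous proof,
\[
a\int\big((Tv)'\big)^2\le\int_\bbt S(x,0)|\hat v|^2\,,\qquad
\int_\bbt S(x,0)|\widehat{T^*f}|^2\le a\int(f')^2\,.
\]
With $f(x)=N^{-1/2}g(x/N)$, it follows that $\ell_-^3m(\ell_-^2z)\le m_N(z)\le\ell_+^3m(\ell_+^2z)$. This is the first claim. The second follows from $v_z^*L_Nv_z\le m_N(z)$ and \eqref{setup.eq2}.

This argument used only \eqref{setup.eq2}, which also holds for $S-\vep|\xi|^4$ if $\vep>0$ is small. So the function $\tilde m_N$ built from this symbol is also $m+O(N^{-1})$. Testing its variational formula with $v_z$ gives
\[
\tilde m_N(z)\ge m_N(z)+\vep a^{-1}N^2\int_\bbt x^4|\hat v_z|^2\,,
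\]
and the third claim follows.
\end{proof}

From here until the end of the proof of Theorem \ref{t2}, $L$ is the Dirichlet operator $-d^2/dx^2$ on $L^2(0,1)$ and $u$ is the constant function $1$. Thus $m(z)=u^*(L+z)^{-1}u$. If
\[
F(z)=m(z)-\sum_i\frac{\beta_i}{z+\kappa_i}-\frac t{2z}\,,
\]
then
\begin{equation}\label{eq.crit}
\partial_{\beta_j}Y_n=2F(\kappa_j)\,,\qquad\partial_{\kappa_j}Y_n=2\beta_jF'(\kappa_j)+\frac{t^2}{2\kappa_j^2}\,.
\end{equation}

Given any $(\beta,\kappa,t)$, choose $b_j=\pm\sqrt{\beta_j}$ with arbitrary signs, and let $K=\diag(\kappa_j)$. Define a positive definite $n\times n$ matrix $G$ and a map $\Phi:\bbr^n\to L^2(0,1)$ by
\[
G_{ij}=\frac{b_ib_j+t\delta_{ij}}{\kappa_i+\kappa_j}\,,\qquad\Phi e_j=b_j(L+\kappa_j)^{-1}u\,,
\]
where $e_j$ are the coordinate vectors. Then
\begin{equation}\label{eq.sylv}
KG+GK=bb^*+tI\,,\qquad L\Phi+\Phi K=ub^*\,.
\end{equation}
Set
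\[
U=\Phi G^{-1},\quad B=K-tG^{-1},\quad q=G^{-1}b,\quad w=u-Ub,\quad\rho=UGU^*.
\]
Substitution in \eqref{eq.sylv} gives
\begin{equation}\label{eq.alg}
LU=UB+wq^*\,,\qquad BG+GB=bb^*-tI\,,\qquad B^2=K^2-tqq^*\,.
\end{equation}
With $\rho L$ read as $(L\rho)^*$, the first two of these yield
\begin{equation}\label{eq.lyap}
L\rho+\rho L=uu^*-tUU^*-ww^*\,.
\end{equation}
These identities hold whether or not $(\beta,\kappa)$ is critical.

\begin{lemma}\label{l4}
\begin{enumerate}[(a)]
\item At a critical point of $Y_n(\cdot,\cdot,t)$ with distinct $\kappa_j$,
\[
U^*U=I\,,\qquad U^*w=0\,,\qquad\|w\|^2=\omega\,,\qquad B=U^*LU\succ0\,.
\]
The same holds with $(L,u,m)$ replaced by $(L_N,N^{-1/2}\one,m_N)$.
\item At an admissible point, $\rho$ is the unique maximizer in \eqref{def.J}. Its rank is $n$, and $J(t)=Y_n(\beta,\kappa,t)$ and $\omega>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $f=\Phi^*u-Gb$ and $E=\Phi^*\Phi-G^2$. Direct computation gives
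\begin{equation}\label{l4.eq1}
f_j=\tfrac12b_j\,\partial_{\beta_j}Y_n\,,\qquad E_{jj}=-\tfrac12\partial_{\kappa_j}Y_n\,,\qquad EK-KE=fb^*-bf^*\,,
\end{equation}
the last identity coming from \eqref{eq.sylv}. At a critical point with distinct $\kappa_j$, we get $f=0$ and $E=0$. That is, $U^*u=b$ and $U^*U=I$. The other claims follow from the definition of $w$ and from \eqref{eq.alg}. Only the positivity of $L$ and $\|u\|=1$ were used.

(b) Let $\Lambda=t(I-UU^*)-ww^*$. By (a) and $\omega\le t$, we have $\Lambda\succeq0$ and $\Lambda\rho=0$. Also $\rho\in\cP$, and \eqref{eq.lyap} says that $-\Delta\rho=uu^*-tI+\Lambda$. Expanding the quadratic functional gives, for $\eta\in\cP$,
\begin{equation}\label{l4.eq2}
\Psi_t(\eta)=\Psi_t(\rho)-2\Tr(\Lambda\eta)-\iint|\nabla(\eta-\rho)|^2\,.
\end{equation}
So $\rho$ is the unique maximizer, and
\[
J(t)=\Tr\big((uu^*-tI)\rho\big)=b^*Gb-t\Tr G\,.
\]
This equals $Y_n=2b^*\Phi^*u-\Tr(G(bb^*+tI))$, because $f=0$. Lastly $w\neq0$, since the range of $U$ lies in the domain of $L$ and $u$ does not.
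\end{proof}

The next lemma is the key step. It says that the free outlier moves towards the wall as the wall is lowered.

\begin{lemma}\label{l5}
At an admissible point of order $n\ge1$, the Hessian of $Y_n$ in $(\beta,\kappa)$ is invertible. The locally unique analytic branch of critical points through it satisfies $d\omega/dt\le0$ at that point.
\end{lemma}

\begin{proof}
Changing the sign of $b_j$ changes the sign of $q_j$ and of no other coordinate of $q$. So we may assume that $q\ge0$ entrywise. Let a dot denote the derivative in a direction $(\dot\beta,\dot\kappa,\dot t)$ along which $\nabla_{\beta,\kappa}Y_n$ has zero derivative. It suffices to show that $\dot t=0$ forces $\dot\beta=\dot\kappa=0$, and that $\dot t=1$ forces $(\|w\|^2)\dot{}\le0$.

\emph{Step 1: the linearized equation.} By \eqref{l4.eq1}, $\dot f=0$ and $\dot E=0$. So $U^*U$ and $U^*w$ have zero derivative. Put
\[
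\Pi=I-UU^*\,,\qquad V=\Pi\dot UG=\Pi\dot\Phi\,,\qquad y=V^*w\,.
\]
Then $\dot\rho=UXU^*+VU^*+UV^*$ for some symmetric matrix $X$, and
\[
(UU^*)\dot{}=VG^{-1}U^*+UG^{-1}V^*\,,\qquad\dot w=-Vq-UG^{-1}y\,.
\]
Differentiate \eqref{eq.lyap}, multiply on the right by $U$, and multiply on the left by $U^*$ or by $\Pi$. Using $LU=UB+wq^*$, we obtain
\begin{align}
BX+XB+qy^*+yq^*&=-\dot t\,I\,,\label{l5.eq1}\\
\Pi LV+VK&=w\,(G^{-1}y-Xq)^*\,.\label{l5.eq2}
\end{align}
Let $L_\Pi$ be the compression of $L$ to the range of $\Pi$. It is positive, and it is self-adjoint because the off-diagonal block $\Pi LU=wq^*$ is bounded. Put
\[
\mu_j=w^*(L_\Pi+\kappa_j)^{-1}w>0\,,\qquad\mu=\diag(\mu_j)\,.
\]
Solving \eqref{l5.eq2} column by column gives $\mu^{-1}y=G^{-1}y-Xq$ and
\begin{equation}\label{l5.eq3}
Ve_j=\frac{y_j}{\mu_j}(L_\Pi+\kappa_j)^{-1}w\,.
\end{equation}
Solving \eqref{l5.eq1} gives $X=-\frac12\dot tB^{-1}-\Xi(y)$, where
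\[
\Xi(y)=\int_0^\infty e^{-sB}(qy^*+yq^*)e^{-sB}\,ds\,.
\]
Therefore
\begin{equation}\label{l5.eq4}
My=\tfrac12\dot t\,B^{-1}q\,,\qquad\text{where }My:=\mu^{-1}y-G^{-1}y-\Xi(y)q\,.
\end{equation}
The integral formula for $\Xi$ shows that the matrix $M$ is symmetric.

\emph{Step 2: $M$ is positive definite.} In this step, let $y\ne0$ be arbitrary. Define $V$ by \eqref{l5.eq3} and put $X=-\Xi(y)$. Then $V^*w=y$, and
\[
y^*\mu^{-1}y=\Tr(V^*LV)+\Tr(VKV^*)\,,\qquad\Tr(XBX)=-y^*Xq\,.
\]
The second identity and $LU=UB+wq^*$ give
\[
\Tr\big((UX+V)^*L(UX+V)\big)=y^*Xq+\Tr(V^*LV)\,.
\]
Since $K=B+tG^{-1}$, it follows that
\begin{align*}
y^*My={}&\Tr\big((UX+V)^*L(UX+V)\big)+\Tr(VBV^*)\\
&+\Tr\big((tI-ww^*)VG^{-1}V^*\big)\,.
\end{align*}
The first term is non-negative and the second is positive. The third is non-negative because $\|w\|^2\le t$.

\emph{Step 3: signs.} Recall that a Stieltjes matrix is a positive definite matrix $Q$ with non-positive off-diagonal entries. For such a matrix, $e^{-sQ}$ has non-negative entries for $s\ge0$, and hence so does $Q^{-1}$. By \eqref{eq.alg} and $q\ge0$, the matrix $B^2+sI$ is a Stieltjes matrix for every $s\ge0$. The formula
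\[
B=\frac1\pi\int_0^\infty\big(I-s(B^2+sI)^{-1}\big)\frac{ds}{\sqrt s}
\]
shows that $B$ is one too. Consequently $-G^{-1}=(B-K)/t$ has non-positive off-diagonal entries, and the matrix of $y\mapsto\Xi(y)q$ has non-negative entries. By Step 2, $M$ is a Stieltjes matrix.

\emph{Step 4: conclusion.} If $\dot t=1$, then \eqref{l5.eq4} gives $y=\frac12M^{-1}B^{-1}q\ge0$ entrywise. Hence $2w^*\dot w=-2y^*q\le0$.

If $\dot t=0$, then $y=0$, and so $V=0$ by \eqref{l5.eq3}. On the other hand,
\[
Ve_j=\Pi\dot\Phi e_j=-b_j\dot\kappa_j\,\Pi(L+\kappa_j)^{-2}u\,.
\]
The spectral measure of $u$ has infinite support, so $(L+\kappa_j)^{-2}u$ is not a linear combination of the vectors $(L+\kappa_i)^{-1}u$. Thus $\dot\kappa=0$. Now \eqref{eq.crit} gives $\sum_i\dot\beta_i/(\kappa_i+\kappa_j)=0$ for all $j$. This Cauchy matrix is invertible, so $\dot\beta=0$.
\end{proof}

When $\omega$ reaches $t$, a new pair $(\beta_{n+1},\kappa_{n+1})$ enters from $\kappa_{n+1}=\infty$.

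\begin{lemma}\label{l6}
Suppose that there is an admissible point of order $n\ge0$ at $t_*$ with $\omega=t_*$. Let $p_n(t)$ be the analytic branch of critical points through it, and let $J_n(t)$ and $\omega_n(t)$ be the values of $Y_n$ and $\omega$ on this branch. Put $\nu=1-\omega_n'(t_*)\ge1$.

Then, for $t<t_*$ close to $t_*$, there is an admissible point of order $n+1$ that depends continuously on $t$, and its value of $\omega$ tends to $0$ as $t\uparrow t_*$. For these $t$, the difference $J-J_n$ agrees with a function that is $C^\infty$ near $t_*$, and
\[
J(t)-J_n(t)\sim\frac{2t_*\nu^3}{27}(t_*-t)^3\,,\qquad t\uparrow t_*\,.
\]
\end{lemma}

\begin{proof}
Write $p$ for the first $n$ pairs of variables, and put $\beta_{n+1}=\zeta$ and $\kappa_{n+1}=\vep^{-2}$. Then $Y_{n+1}=Y_n(p,t)+\vep^2g$, where
\[
g=2\zeta\Big(1-2\vep\tanh\frac1{2|\vep|}-\sum_{i=1}^n\frac{\beta_i}{1+\kappa_i\vep^2}\Big)-\frac{(\zeta+t)^2}2\,.
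\]
The function $g$ is $C^\infty$ across $\vep=0$. For $\vep>0$, the critical point equations are equivalent to
\begin{equation}\label{l6.eq1}
\nabla_pY_n+\vep^2\nabla_pg=0\,,\qquad\partial_\zeta g=0\,,\qquad2g+\vep\,\partial_\vep g=0\,.
\end{equation}
At $t=t_*$, this system is solved by $(p,\zeta,\vep)=(p_n(t_*),t_*,0)$. Its Jacobian in $(p,\zeta,\vep)$ at that point is
\[
\begin{pmatrix}\nabla_p^2Y_n&0&0\\ \ast&-1&-4\\ \ast&0&-12t_*\end{pmatrix},
\]
which is invertible by Lemma \ref{l5}. When $n=0$, the first row and column are absent. So \eqref{l6.eq1} has a $C^\infty$ solution for $t$ near $t_*$.

The first equation gives $p=p_n(t)+O(\vep^2)$. Differentiating the third at $t_*$ then gives
\[
4t_*\big(\omega_n'(t_*)-1\big)-12t_*\vep'(t_*)=0\,,\quad\text{that is,}\quad\vep'(t_*)=-\nu/3\,.
\]
Thus $\vep>0$ for $t$ slightly below $t_*$. We obtain a critical point of $Y_{n+1}$ with distinct $\kappa_j$. Its value of $\omega$ tends to $\omega_n(t_*)-t_*=0$, so it is admissible, and $J=Y_{n+1}$ there by Lemma \ref{l4}.

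Since $p_n(t)$ is critical, $Y_n(p,t)=J_n(t)+O(\vep^4)$. The third equation gives $g=-\frac12\vep\,\partial_\vep g\sim2t_*\vep$. Hence $J-J_n\sim2t_*\vep^3$, as claimed.
\end{proof}

The positions of the transitions are governed by the Cauchy matrix
\[
\mathcal C_{ij}=\frac{16}{\pi^2(i^2+j^2)}\,,\qquad i,j\in\{1,3,5,\dots\}\,.
\]
It is positive semidefinite, has trace one, and has infinite rank. Let $r_n>0$ be the sum of all its eigenvalues except the $n$ largest.

\begin{lemma}\label{l7}
An admissible point of order $n$ at $t$ satisfies $\omega\le r_n\le(n+1)t$.
\end{lemma}

\begin{proof}
Work in the basis $\sqrt2\sin(j\pi x)$, $j\ge1$. The coordinates of $u$ are $2\sqrt2/(\pi j)$ for odd $j$ and $0$ for even $j$. Let $\mathcal M$ be entrywise multiplication by the matrix $(2ij/(i^2+j^2))$. This matrix is positive semidefinite with unit diagonal, so $\mathcal M$ preserves the semidefinite order, the trace and the identity. Applying $\mathcal M$ to \eqref{eq.lyap} gives
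\[
\mathcal C=2L^{1/2}\rho L^{1/2}+Q\,,\qquad Q=\mathcal M(tUU^*+ww^*)\,,
\]
where $\mathcal C$ is extended by zero to even indices. Here $0\preceq Q\preceq tI$ and $\Tr Q=nt+\omega$.

Since $\mathcal C-Q$ has rank $n$, Weyl's inequalities give $r_n\le\Tr Q\le(n+1)t$. Since $Q\preceq\mathcal C$, the eigenvalues of $Q$ after the $n$ largest add up to at most $r_n$. Hence $nt+\omega\le nt+r_n$.
\end{proof}

Root exponential decay of the following kind is classical; compare \cite{Widom}. We give a proof that combines Newman's method \cite{Newman} with the volume sampling identity of \cite{DRVW}.

\begin{lemma}\label{l8}
As $n\to\infty$, $\log r_n=-\pi\sqrt n+O(\log n)$.
\end{lemma}

\begin{proof}
Let $\delta_n$ be the infimum of $\sum_{j\text{ odd}}\mathcal C_{jj}\varphi(j)^2$ over the functions
\[
\varphi(x)=\prod_{k=1}^n\frac{x^2-x_k^2}{x^2+x_k^2}\,,\qquad x_k>0\,.
\]
Telescoping over $k$ shows that the matrix $\big((1-\varphi(i)\varphi(j))\,\mathcal C_{ij}\big)$ has rank at most $n$. So $r_n\le\delta_n$.

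Let $E_n$ be the sum of the principal $n\times n$ minors of $\mathcal C$, which is also the $n$-th elementary symmetric function of its eigenvalues. By Cauchy's determinant formula, adding an index $j$ to the index set $\{x_1,\dots,x_n\}$ multiplies the minor by $\mathcal C_{jj}\varphi(j)^2$. Hence $(n+1)E_{n+1}\ge\delta_nE_n$. Every product of $n+1$ eigenvalues with different indices contains one that is not among the first $n$, so $E_{n+1}\le r_nE_n$. Thus $r_n\le\delta_n\le(n+1)r_n$, and it remains to estimate $\delta_n$.

With $s_k=\log x_k$ and $g(s)=-\log|\tanh s|$, we have
\[
-\log|\varphi(e^s)|=\sum_{k=1}^ng(s-s_k)\,,\qquad\int_\bbr g=\frac{\pi^2}4\,.
\]

For the lower bound, note that $\varphi$ has at most $2n$ critical points in $(0,\infty)$. So it is monotone on all but at most $2n$ of the intervals $[j,j+2]$, $j$ odd. On an interval of monotonicity, $\varphi^2\le\varphi(j)^2+\varphi(j+2)^2$. Let $\mathcal G$ be the set of $s\in[0,\pi\sqrt n]$ for which $e^s$ lies in such an interval. Then $|\mathcal G|\ge\pi\sqrt n-\log(4n+1)$. By Jensen's inequality, for large $n$,
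\[
C\sum_{j\text{ odd}}\mathcal C_{jj}\varphi(j)^2\ge\int_{\mathcal G}e^{-s}\varphi(e^s)^2\,ds\ge|\mathcal G|\exp\Big(-\frac{\pi^2n/2+\pi^2n/2}{|\mathcal G|}\Big)\,.
\]
So $\log\delta_n\ge-\pi\sqrt n-C\log n$.

For the upper bound, put $s_0=\pi\sqrt n-\log n$ and choose $s_k=s_0-\pi\sqrt k$. Let $g_n=\min(g,\log n)$, so that $\int g_n=\pi^2/4-O(1/n)$. Fix $s\in[0,s_0]$ and put $v=s_0-s$. The function $k\mapsto g_n(\pi\sqrt k-v)$ is unimodal, so
\[
\sum_{k=1}^ng(s-s_k)\ge\frac2{\pi^2}\int_0^{\pi\sqrt n}y\,g_n(y-v)\,dy-2\log n\ge\frac v2-C\log n\,.
\]
In the last step the integral was extended to $\bbr$: the part $y<0$ is negative, and the part $y>\pi\sqrt n$ is $O(1)$. Thus $\varphi(j)^2\le n^Cje^{-s_0}$ for $j\le e^{s_0}$. Using $|\varphi|\le1$ for larger $j$, we get $\log\delta_n\le-\pi\sqrt n+C\log n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
We construct the $t_n$ inductively, together with an admissible point of order $n$ at $t_n$ that has $\omega=t_n$. For $n=0$, take $t_0=1$.

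Suppose that this has been done for $n-1$. Lemma \ref{l6} gives admissible points of order $n$, with $\omega<t$, for $t$ slightly below $t_{n-1}$. By Lemma \ref{l5}, they form an analytic branch. Continue it to the largest interval $(t_n,t_{n-1})$ on which it is admissible with $\omega<t$. Lemma \ref{l7} gives $t_n\ge r_n/(n+1)>0$.

We claim that the branch stays in a compact subset of $(0,\infty)^{2n}$ as $t\downarrow t_n$. By Lemmas \ref{l4} and \ref{l5}, $\omega$ is positive and non-increasing in $t$. So it stays away from zero. Since $\omega$ is the squared distance from $u$ to the range of $U$,
\[
\omega\le\|u-\kappa_j(L+\kappa_j)^{-1}u\|^2\,.
\]
The right hand side tends to $0$ as $\kappa_j\to\infty$, so the $\kappa_j$ are bounded above. They are bounded below because $K\succeq B\succeq\pi^2I$. Also $\beta_j\le1$, and \eqref{eq.crit} gives
\[
\frac{t^2}{4\beta_j\kappa_j^2}=-F'(\kappa_j)\le-m'(\kappa_j)\le\kappa_j^{-2}\,.
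\]
Hence $\beta_j\ge t^2/4$, and the claim holds.

Take a limit point of the branch as $t\downarrow t_n$. It is a critical point. Its $\kappa_j$ are distinct, since otherwise Rolle's theorem would give $F'(\kappa_j)=0$ in the limit, contrary to \eqref{eq.crit}. So it is admissible. By the local existence and uniqueness in Lemma \ref{l5}, the branch extends analytically through $t_n$. Maximality forces $\omega=t_n$ at $t_n$, which completes the induction.

Part (i) now follows from Lemma \ref{l4}. The value of $\omega$ is determined by the maximizer, because the trace of \eqref{eq.lyap} gives $\omega=1-nt-2\Tr(L\rho)$. For $n\ge1$, the function $\omega$ is analytic and non-increasing on $(t_n,t_{n-1})$, with limits $t_n$ and $0$ at the two ends. So it is strictly decreasing, and (ii) follows. Part (iii) is Lemma \ref{l6}, since $J=J_n$ immediately to the right of $t_n$. Lemma \ref{l7} at $t_n$ gives $t_n\le r_n\le(n+1)t_n$, and (iv) follows from Lemma \ref{l8}.
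\end{proof}

From now on $u=N^{-1/2}\one$ again.

\begin{proof}[Proof of Theorem \ref{t1}]
Put $\tau_N=1-x_N/\Theta$. Fix $\vep\in(0,1/2)$, and let $s_N$ correspond to $\tau_N$ as in Lemma \ref{l1}. By that lemma, it suffices to show that
\begin{equation}\label{t1.eq1}
D_N(\tau_N)\sim a^{-1}N^2J(\tau_N)\,,\qquad\limsup_{N\to\infty}\frac{D_N(s_N)}{D_N(\tau_N)}\le1+O(\vep)\,.
\end{equation}
We may do so along subsequences on which $\tau_N\to\tau\in[0,1]$.

Suppose that $\tau<1$. Then $J(\tau)>0$, by monotonicity and Theorem \ref{t2}(iii). The first claim in \eqref{t1.eq1} follows from Lemma \ref{l2} and the continuity of $J$. By \eqref{eq.trace} and \eqref{def.D}, the function $\sqrt{D_N}$ is Lipschitz on $\bbr$ with constant $CN$. Since $|s_N-\tau_N|\le2\vep+o(1)$, the second claim follows.

Suppose that $\tau=1$. Since $N(1-\tau_N)\to\infty$, we have
\[
1-\tau_N/\ell_\pm\sim1-\tau_N\,,\qquad1-s_N/\ell_\pm\sim(1-\tau_N)/(1-\vep)\,.
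\]
Both claims now follow from Lemma \ref{l2} and $J(t)\sim\frac2{27}(1-t)^3$. The same asymptotic formula gives the last sentence of the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
The logarithmic asymptotics of Theorem \ref{t1} are too coarse for this purpose, since one entry can create an eigenvalue of order $N$ at a cost of order $N^2$. We will construct a deterministic matrix that accounts for the cost up to $O(N\log N)$.

\emph{Step 1: the candidate.} The functions $m_N$ are analytic and locally uniformly bounded in the right half plane. By Lemma \ref{l3} and Vitali's theorem, they converge to $m$ locally uniformly, together with all derivatives. The admissible point of order $n$ at $t$ is non-degenerate by Lemma \ref{l5}. So for large $N$, the function \eqref{def.Y} built from $m_N$ has a critical point converging to it. Let $U,G,w,\rho$ be the corresponding objects for $L_N$, and put
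\[
Q=tUU^*+ww^*\,,\qquad H=uu^*-Q\,,\qquad\eta=a^{-1}N^2\rho\succeq0\,.
\]
By Lemma \ref{l4}(a), the non-zero eigenvalues of $Q$ are $t$, with multiplicity $n$, and $\omega_N:=\|w\|^2$, where $\omega_N\to\omega(t)\in(0,t)$. Moreover $Q\eta=t\eta$, and $H=L_N\rho+\rho L_N$ by \eqref{eq.lyap}. By Weyl's inequalities, it suffices to prove that for some constant $C_1$,
\begin{equation}\label{t3.eq1}
P\big(\|A_N-\Theta Q\|>C_1\sqrt{N\log N}\ \big|\ \lambda_1\le\Theta t\big)\to0\,.
\end{equation}

\emph{Step 2: $H$ is close to $\cS\eta$.} Let $S_0(x,y)=S(x,y)-S(x,0)-S(0,y)$. For every symmetric matrix $M$,
\[
\langle\cS\eta-H,M\rangle=\int_{\bbt^2}S_0\,\hat\eta\,\overline{\hat M}\,.
\]
The Assumption gives $S(0,0)=0$ and $|\partial_x\partial_yS|\le C|\xi|^2$. Integrating over $[0,x]\times[0,y]$, we get $|S_0|\le C|xy||\xi|^2$. Now $\rho=\Phi G^{-1}\Phi^*$ is a linear combination, with bounded coefficients, of the matrices $v_{\kappa_i}v_{\kappa_j}^*$. So \eqref{setup.eq2} and Lemma \ref{l3} give
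\begin{align*}
|\cS\eta-H|_\cS^2&\le\int_{\bbt^2}\frac{S_0^2}S|\hat\eta|^2\le CN^4\int_{\bbt^2}x^2y^2(x^2+y^2)|\hat\rho|^2\\
&\le CN^4N^{-3}N^{-2}=C/N\,.
\end{align*}
Hence the centered normal variable $\chi=\Theta\langle\cS^{-1}H-\eta,W\rangle$ has variance at most $CN$.

\emph{Step 3: change of measure.} We have $A_N-\Theta Q=W+\Theta H$. The condition $\lambda_1\le\Theta t$ means that this matrix lies in
\[
\mathcal K=\{M:M\preceq\Theta(tI-Q)\}\,.
\]
By \eqref{eq.CM}, the conditional probability of $\|A_N-\Theta Q\|>y$ equals
\begin{equation}\label{t3.eq2}
\frac{\E\big(e^{\Theta\langle\eta,W\rangle+\chi};\,W\in\mathcal K,\ \|W\|>y\big)}{\E\big(e^{\Theta\langle\eta,W\rangle+\chi};\,W\in\mathcal K\big)}\,.
\end{equation}
If $W\in\mathcal K$, then $\langle\eta,W\rangle\le\Theta\langle\eta,tI-Q\rangle=0$. By the Cauchy--Schwarz inequality and \eqref{eq.norm}, the numerator is therefore at most $\exp(CN-cy^2)$.

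For the denominator, put $\delta=N^{-2}$ and consider the event
\[
\Omega_0=\big\{\|(W+\delta I)U\|_{HS}\le\delta/2\big\}\,.
\]
The matrix $WU$ is a centered Gaussian vector in $\bbr^{nN}$ whose covariance has norm at most $\max S$. Diagonalizing the covariance gives
\[
P(\|WU\|_{HS}\le\delta/2)\ge\big(c\delta/\sqrt{nN}\big)^{nN}\,.
\]
By \eqref{eq.CM} and \eqref{eq.trace}, it follows that $P(\Omega_0)\ge e^{-CN\log N}$. Let
\[
\Omega=\Omega_0\cap\{\|W\|\le\Theta(t-\omega_N)/2\}\cap\{|\chi|\le N\log N\}\,.
\]
The last two events fail with probabilities at most $e^{-cN^2}$ and $e^{-cN\log^2N}$. So $P(\Omega)\ge e^{-CN\log N}$ for large $N$.

On $\Omega$, write $\Theta(tI-Q)-W$ in block form with respect to the range of $U$ and its orthogonal complement. Both diagonal blocks are at least $\frac\delta2I$, and the off-diagonal block has norm at most $\delta/2$. Hence $W\in\mathcal K$. Also, on $\Omega$,
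\[
\Theta|\langle\eta,W\rangle|=\Theta a^{-1}N^2|\Tr(GU^*WU)|\le CN^3\delta=CN\,.
\]
So the denominator of \eqref{t3.eq2} is at least $e^{-CN\log N}$. Taking $y=C_1\sqrt{N\log N}$ with $C_1$ large proves \eqref{t3.eq1}.
\end{proof}

\begin{remark}\label{r.nonzero}
For comparison, suppose as in \cite{CHP} that $R$ is absolutely summable and $\sigma^2>0$. If $x_N\to\infty$ and $\limsup x_N/N<2\theta$, then
\[
-\log P(\lambda_1\le2N\theta-x_N)\sim x_N^2/(2\sigma^2)\,,
\]
so there is no transition in this range. Indeed, Fej\'er's theorem gives $\|\cS(uu^*)-\sigma^2uu^*\|_{HS}\to0$. For $\rho\succeq0$ with trace one and $p=u^*\rho u\le1$, the Cauchy--Schwarz inequality then gives $\cE(\rho)\ge\sigma^2p^2-o(1)$, uniformly in $\rho$. We also have $p-t\le(1-t)p$, and both bounds are asymptotically attained at $\rho=uu^*$. By \eqref{def.D}, $D_N(t)\sim(1-t)^2/\sigma^2$, uniformly for $t\in(0,1)$ bounded away from $0$. Lemma \ref{l1} completes the argument.
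\end{remark}

\begin{remark}\label{r.aniso}
The condition $\sum ijR(i,j)=0$ can be weakened in Theorem \ref{t1}. Replace it by $|\gamma|<1$, where $\gamma=-2a^{-1}\sum ijR(i,j)$. The quadratic part of $S$ is then $a(x^2+y^2+2\gamma xy)$. With this form in place of $a|\xi|^2$, the proof of Lemma \ref{l2} is unchanged. It produces the function $J_\gamma$ obtained by adding $2\gamma\,\partial_x\rho\,\partial_y\rho$ to $|\nabla\rho|^2$ in \eqref{def.J}.

Let $0<t<1$, and let $\rho$ be the maximizer for $J(t)$. The expansion \eqref{l4.eq2} holds for the new functional, with $\Lambda$ replaced by $\Lambda-2\gamma\,\partial_x\partial_y\rho$. To see this, note that $w$ and the columns of $U$ are even about $1/2$. Hence the positive semidefinite kernel $\partial_x\partial_y\rho$ is supported on the odd functions, on which $\rho=0$ and $\Lambda=tI$. Its trace is $\Tr(L\rho)=(1-nt-\omega)/2\le(1-t)/2$. So $\Lambda-2\gamma\,\partial_x\partial_y\rho\succeq0$ whenever $\gamma(1-t)\le t$, and then $J_\gamma(t)=J(t)$.

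Since $J_\gamma$ is continuous, Theorem \ref{t1} holds as stated for $-1<\gamma\le0$. For $0<\gamma<1$, it holds provided that $x_N\le2N\theta/(1+\gamma)$. We have not determined $J_\gamma$ in the remaining range, and Theorem \ref{t3} is proved only for $\gamma=0$.
\end{remark}

\end{document}
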